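\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{Def}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mk}{\mathcal{K}}
\newcommand{\mx}{\mathcal{X}}
\newcommand{\my}{\mathcal{Y}}
\newcommand{\mz}{\mathcal{Z}}
\newcommand{\mc}{\mathcal{C}}
\newcommand{\mg}{\mathcal{G}}
\newcommand{\me}{\mathcal{E}}
\newcommand{\Lip}{\mathrm{Lip}}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bf Minimax rates for deep learning from polynomially $\mc$-mixing observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}:
This paper determines the cost of polynomial $\mc$-mixing in nonparametric regression and classification.
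The mixing coefficients are defined by the $\gamma$-H\"older semi-norm and decay like $k^{-\varrho}$. The distribution of the inputs is arbitrary.
Earlier bounds require $\varrho>2$ and multiply the exponent of the i.i.d.\ rate $\phi_n$ by $(\varrho-2)/(\varrho+1)$.
We prove that, up to a logarithmic factor, the minimax excess risk on composition H\"older classes is $\phi_n\vee n^{-2\varrho/(2\varrho+\gamma)}$ when $\varrho\ge 1+\gamma/2$, and that this threshold on $\varrho$ is sharp.
On H\"older classes, we find the minimax exponent for every $\varrho>0$.
The upper bounds come from a new uniform Bernstein-type inequality and are attained by a deep spline network.
The usual sparse ReLU estimators do not attain them: on one process that mixes faster than every polynomial, their excess risk is at least of order $(\log n)^{-8}$.

\medskip
\noindent\emph{Keywords}: deep neural networks, $\mc$-mixing, Bernstein-type inequality, excess risk, minimax rate.

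\section{Introduction}

Deep neural network (DNN) estimators reach the minimax rate, up to logarithms, for independent and identically distributed (i.i.d.) data \cite{SH,OK22} and for several kinds of rapidly mixing data \cite{KFK,AK}.
Kengne and Wade \cite{KW} proposed to derive such results from a single Bernstein-type inequality, and in this way brought $\mc$-mixing processes into the theory of deep learning.
These processes differ from the classical ones in one respect: they are only required to forget their past when observed through functions of small semi-norm.
The semi-norms of a sieve of networks grow with the sample size, and yet the semi-norm appears nowhere in the rates of \cite{KW}.
This leads to the question studied here: what is the true cost of polynomial $\mc$-mixing, and how does it depend on the semi-norm?

\medskip

We observe $Z_1,\dots,Z_n$ from a stationary and ergodic process $Z_t=(X_t,Y_t)$ with values in $\mz=\mx\times\my$, where $\mx=[0,1]^d$ and $\my\subseteq\R$ is closed.
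For a loss $\ell:\R\times\my\to[0,\infty)$ and a predictor $h:\mx\to\R$, write
\[
R(h)=\E\,\ell(h(X_0),Y_0),\qquad \widehat R_n(h)=\frac1n\sum_{t=1}^n\ell(h(X_t),Y_t),\qquad \me(h)=R(h)-R(h^*),
\]
where the target $h^*$ minimizes $R$ over all measurable functions.

Let $\mathcal H_\sigma(L,N,B,F)$ be the set of networks with ReLU activation $\sigma$, at most $L$ hidden layers, width at most $N$, parameters $\theta_j(h)$ bounded by $B$, and sup-norm on $\mx$ at most $F$.
Let $\mathcal H_\sigma(L,N,B,F,S)$ be the subset with at most $S$ nonzero parameters.
The non-penalized (NPDNN) and sparse-penalized (SPDNN) estimators of \cite{KW} are
\begin{equation}\label{estimators}
\widehat h_{n,NP}=\argmin_{h\in\mathcal H_\sigma(L_n,N_n,B_n,F,S_n)}\widehat R_n(h),\qquad
\widehat h_{n,SP}=\argmin_{h\in\mathcal H_\sigma(L_n,N_n,B_n,F)}\big[\widehat R_n(h)+J_n(h)\big].
\end{equation}
Here $J_n(h)=\sum_j\pi_{\lambda_n,\tau_n}(|\theta_j(h)|)$, where $\pi_{\lambda_n,\tau_n}$ is non-decreasing, vanishes at $0$ and equals $\lambda_n$ on $(\tau_n,\infty)$.

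\medskip

Exponential inequalities for $\mc$-mixing processes go back to \cite{MD}; see \cite{DP05} for related coefficients.
For geometric decay, \cite{HS} proved a Bernstein-type inequality and nearly optimal rates for kernel methods, and \cite{HLMH} recently studied DNN regression under the related exponential $\tau$-mixing condition.
For decay of order $k^{-\varrho}$, the closest work is \cite{HFSS}, which obtains the effective sample size $n^{(\varrho-2)/(\varrho+1)}$ when $\varrho>2$.
On this basis, \cite{KW} states the rate $\phi_n^{(\varrho-2)/(\varrho+1)}$, up to logarithms, for the estimators (\ref{estimators}) with the Huber or logistic loss, where $\phi_n$ is the i.i.d.\ rate.
The effective sample size approach was extended to covariate shift in \cite{KM}.
For $\beta$- and $\rho$-mixing data, \cite{DM} showed that slow mixing can be harmless when the function class is large.
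We know of no earlier minimax lower bound specific to polynomial $\mc$-mixing.

\medskip

We work with the $\gamma$-H\"older semi-norm, $0<\gamma\le1$, and obtain the following results.
\begin{enumerate}
\item \textbf{A uniform Bernstein-type inequality.}
It holds for every $\varrho>0$ (Theorem \ref{thm:bern}). It uses the complexity of a function class on small cubes, in addition to its global complexity.
\item \textbf{Minimax rates.}
Theorems \ref{thm:upper} and \ref{thm:lower} give the rates of Table \ref{tab}. For every $\varrho>2$, they are polynomially faster than the rate stated in \cite{KW}.
For example, with the Lipschitz semi-norm and $\varrho\ge3/2$, an $s$-H\"older target can be learned with the i.i.d.\ exponent if and only if $s\le\varrho d$.
\item \textbf{Failure of the NPDNN and SPDNN estimators.}
For every $\varrho$, their worst-case excess risk does not tend to zero (Theorem \ref{thm:fail}). On one fixed process, they have no polynomial rate.
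Hence the last row of Table 1 in \cite{KW} does not hold for H\"older semi-norms.
\end{enumerate}

\begin{table}[h!]
\centering
\caption{\it Minimax excess risk, up to a factor $(\log n)^4$. The exponent $\bar p$ is defined in (\ref{pbar}).}\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{lll}
\hline
Class of targets & Mixing exponent & Minimax rate\\
\hline
Composition H\"older & $\varrho\ge1+\gamma/2$ & $\phi_n\vee n^{-\frac{2\varrho}{2\varrho+\gamma}}$\\
$s$-H\"older & $\varrho\ge1$ & $n^{-\frac{2s}{2s+d}}\vee n^{-\frac{2\varrho}{2\varrho+\gamma}}\vee n^{-\frac{\varrho(2s+d)}{\varrho(2s+d)+d+\gamma}}$\\
$s$-H\"older & $\varrho>0$ & $n^{-2/(2+\bar p)}$\\
\hline
\end{tabular}
\end{table}

The proofs borrow several classical ideas: the martingale decomposition of mixingales \cite{ML}, couplings obtained by Kantorovich duality \cite{DP04}, the bounding of a supremum by a sum of local suprema \cite{vdV}, the layer-by-layer treatment of compositions \cite{SH}, and the sawtooth networks of \cite{Tel}.
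The new step is to split each coupling according to the distance traveled, and to localize in space at that same distance.

Section \ref{sec:not} fixes the notations and assumptions, and Section \ref{sec:main} states the results.
Sections \ref{sec:ex} and \ref{sec:arx} give examples. The proofs are in Section \ref{sec:proofs}.

\section{Notations and assumptions}\label{sec:not}
\subsection{Some notations}
\begin{itemize}
\item $|\cdot|$ is the maximum norm, and $\Lip(f)$ is the Lipschitz constant of $f$ for this norm. We write $\vee$ for the maximum, $\wedge$ for the minimum, and $x_+=x\vee0$.
\item $P$ is the law of $Z_0$, $Pg=\E g(Z_0)$ and $P_ng=n^{-1}\sum_{t\le n}g(Z_t)$. The law of $X_0$ is $P_X$, and $\|\cdot\|_2$ is the norm of $L^2(P_X)$.
\item $\mathcal F_j=\sigma(Z_1,\dots,Z_j)$, which is trivial for $j\le0$, and $\E_j=\E[\,\cdot\mid\mathcal F_j]$.
\item The symbols $\lesssim$, $\gtrsim$, $\asymp$ and the letter $C$ stand for constants that depend only on the fixed parameters of the statement, and not on $n$ or on the process.
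\end{itemize}
The H\"older ball $\mc^\beta(U,\mk)$ consists of the functions on $U$ for which the sup-norms of the derivatives of order less than $\beta$, and the $(\beta+1-\lceil\beta\rceil)$-H\"older constants of those of order $\lceil\beta\rceil-1$, sum to at most $\mk$.

The composition class $\mg=\mg(q,\mathbf d,\mathbf t,\boldsymbol\beta,\mk)$ of \cite{SH} consists of the functions $h=f_q\circ\dots\circ f_0$ on $\mx$ of the following form.
The map $f_i$ sends a cube of $\R^{d_i}$ into the domain of the next map, with $d_0=d$ and $d_{q+1}=1$, and the intermediate cubes lie in $[-\mk,\mk]^{d_i}$.
Each component of $f_i$ depends on at most $t_i\le d_i$ coordinates and lies in a $\beta_i$-H\"older ball of radius $\mk$. Set
\begin{equation}\label{exponents}
\beta_i^*=\beta_i\prod_{j>i}(\beta_j\wedge1),\qquad p=\max_i\frac{t_i}{\beta_i^*},\qquad s=\min_i\beta_i^*,\qquad D=ps,\qquad\phi_n=n^{-2/(2+p)}.
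\end{equation}
Note that $D\ge1$. The ball $\mc^s(\mx,\mk)$ is the case $q=0$, $t_0=d$, for which $p=d/s$ and $D=d$.

\subsection{Some assumptions}
Fix $\gamma\in(0,1]$ and $F\ge\mk+1$. For $f:\mz\to\R$, let
\[
\|f\|_\mc=\|f\|_\infty+\sup_{z\ne z'}\frac{|f(z)-f(z')|}{|z-z'|^\gamma},\qquad
\phi_\mc(k)=\sup_{j\ge1}\ \sup_{\|f\|_\mc\le1}\big\|\E_jf(Z_{j+k})-Pf\big\|_{L^\infty}.
\]
By the duality between $L^1$ and $L^\infty$, this is the coefficient of \cite[Section 4.4]{KW} for the $\gamma$-H\"older semi-norm.
\begin{itemize}
\item[\textbf{(A1)}:] The derivative $\partial_1\ell$ of the loss in its first argument exists, is bounded by $\mk_\ell$, and is $\mk_\ell$-Lipschitz on $\R\times\my$.
\item[\textbf{(A2)}:] $R(h^*)<\infty$, and $\mk_0^{-1}\|h-h^*\|_2^2\le\me(h)\le\mk_0\|h-h^*\|_2^2$ whenever $\|h\|_\infty\le F$.
\item[\textbf{(A3)}:] $\phi_\mc(k)\le c_0k^{-\varrho}$ for all $k\ge1$, where $c_0,\varrho>0$.
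\end{itemize}
We write $\mathcal P_{\varrho,\gamma}(\mg)$ for the set of stationary ergodic processes that satisfy \textbf{(A2)} and \textbf{(A3)} with a target $h^*\in\mg$.
As in \cite{KW}, nothing is assumed about $P_X$, and the noise may be dependent.

Assumption \textbf{(A1)} holds for the Huber loss, and for the logistic loss $\log(1+e^{-yu})$ with $\my=\{-1,1\}$.
Assumption \textbf{(A2)} is the two-sided form of the case $\kappa=2$ in \cite{KW}.
It holds for the logistic loss when the target is bounded.
It holds for the Huber loss when, given the input, the noise is symmetric and is at most half the Huber parameter in absolute value with probability bounded away from zero.

Our lower bounds are stated for two \emph{reference losses}: the logistic loss, and the Huber loss with parameter $2$. They only use labels in $\{-1,1\}$.

\section{Excess risk bounds}\label{sec:main}
\subsection{The minimax exponent}
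For $u=(u_1,u_2,u_3)\in[0,\infty)^3$, set $e(u)=su_1+(u_2-u_1)_+$ and
\[
\Phi(u)=\frac{\gamma u_2+u_3}{\varrho}+Du_1-\max\{u_3,\,D(u_1\wedge u_2)\}-\big(u_3+2e(u)-2\big)_+ .
\]
We will show that dependence replaces the exponent $p$ by
\begin{equation}\label{pbar}
\bar p=\max\big\{\Phi(u):\ u\in[0,\infty)^3,\ e(u)\le1,\ u_3+e(u)\le2\big\}.
\end{equation}
The variables have the following meaning. At accuracy $\delta$, the target has features of width $\delta^{u_1}$.
The process moves a mass $w=\delta^{u_3}$ over a distance $r=\delta^{u_2}$, and \textbf{(A3)} allows it to keep this mass displaced for a time $(wr^\gamma)^{-1/\varrho}$.

\begin{prop}\label{prop:pbar}
For every $\varrho>0$,
\begin{equation}\label{three}
\bar p\ \ge\ \max\Big\{p,\ \frac\gamma\varrho,\ \frac{2(D+\gamma)}{\varrho(2s+D)}\Big\},
\end{equation}
with equality if $\varrho\ge1$. If $\varrho\ge1+\gamma/2$, then $\bar p=p\vee(\gamma/\varrho)$.
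If $\varrho<1+\gamma/2$, then $\bar p>p\vee(\gamma/\varrho)$ for the H\"older class with $d=1$ and $s=\varrho/\gamma$.
\end{prop}

\subsection{Upper bounds}
Let $\delta_n$ be the integer power of $2$ in $[n^{-1/(2+\bar p)},2n^{-1/(2+\bar p)})$.

\begin{Def}\label{def:reg}
A family $\mathcal L$ of functions on $\mz$ is \emph{$(s,p,A)$-regular at accuracy $\delta_n$} if each $g\in\mathcal L$ has approximations $g_a$, $a\in\{\delta_n,2\delta_n,4\delta_n,\dots,1,2\}$, with $g_{\delta_n}=g$ and $g_2=0$, such that for all $a\le1$:
\begin{itemize}
\item[\rm(R1)] $\|g_a-g_{2a}\|_\infty\le Aa$ and $\Lip(g_a-g_{2a})\le Aa^{1-1/s}$;
\item[\rm(R2)] for every dyadic cube $Q\subseteq\mx$ of side $r$, the functions $g_a$, $g\in\mathcal L$, have at most $\exp\{A(1\vee r^s/a)^p\log(2/a)\}$ distinct restrictions to $Q\times\my$.
\end{itemize}
\end{Def}

\begin{thm}\label{thm:bern}
Assume \textbf{(A3)}, and let $\mathcal L$ be $(s,p,A)$-regular at accuracy $\delta_n$.
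For every $\epsilon>0$, there are $C$ and $n_0$ such that for $n\ge n_0$, with probability at least $1-1/n$,
\[
|P_ng-Pg|\le\epsilon\,Pg^2+C\delta_n^2(\log n)^4\qquad\text{for all }g\in\mathcal L.
\]
\end{thm}

\noindent\textbf{The estimator.}
For each $h\in\mg$, fix a representation $h=f_q\circ\dots\circ f_0$.
Extend each component of $f_i$, as a function of its $t_i$ variables, to $\R^{t_i}$ with $\beta_i$-H\"older norm at most $C\mk$.
This is Whitney's theorem, whose constant does not depend on the cube \cite[Chapter VI, Theorem 4]{Stein}.
For a $\beta$-H\"older function $f$ on $\R^t$ and a mesh $\eta\in(0,1]$, define the spline
\[
\mathsf S_\eta f(x)=\sum_{v\in\eta\Z^t}T_v(x)\prod_{j=1}^t\Big(1-\frac{|x_j-v_j|}{\eta}\Big)_+ .
\]
Here $T_v$ is the Taylor polynomial of $f$ at $v$ of degree $\lceil\beta\rceil-1$, written in powers of $x-v$, with coefficients rounded to multiples of $\eta^\beta$.
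Applying this componentwise, set for $a\in(0,1]$
\begin{equation}\label{sieve}
h_a=(\mathsf S_{\eta_q}f_q)\circ\dots\circ(\mathsf S_{\eta_0}f_0),\qquad\eta_i=a^{1/\beta_i^*}.
\end{equation}
On $\mx$, this is a network with $q+1$ layers of spline units and $O(a^{-p})$ coefficients.
The class $\mathcal S_n=\{h_{\delta_n}:h\in\mg\}$ is finite by Lemma \ref{lem:sieve}, and our estimator is
\begin{equation}\label{hhat}
\widehat h_n=\argmin_{h\in\mathcal S_n}\widehat R_n(h).
\end{equation}

\begin{thm}\label{thm:upper}
Assume \textbf{(A1)}. For every composition class $\mg$, every $\varrho>0$ and all large $n$,
\[
\sup_{\mathcal P_{\varrho,\gamma}(\mg)}\E\,\me(\widehat h_n)\lesssim n^{-2/(2+\bar p)}(\log n)^4 .
\]
\end{thm}

The output can be converted into a sparse ReLU network.
Indeed, $\widehat h_n$ is within $C\delta_n$ of $\mg$ in sup-norm.
By the proof of Theorem 1 in \cite{SH}, each element of $\mg$ is within $C\delta_n$ of $\mathcal H_\sigma(C\log n,C\delta_n^{-p},1,F,C\delta_n^{-p}\log n)$.
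By \textbf{(A2)}, the resulting network satisfies the same bound.
Like the NPDNN estimator, $\widehat h_n$ is tuned with the class and the mixing rate. We make no claim about adaptivity or computation.

\subsection{Lower bounds}
\begin{thm}\label{thm:lower}
Let $\ell$ be a reference loss, and let $\mk_0$ be large enough in terms of $F$. The infima below are over all estimators.
\begin{enumerate}
\item If $\mg=\mc^s(\mx,\mk)$, then for every $\varrho>0$,
\[
\inf_{\widehat h}\sup_{\mathcal P_{\varrho,\gamma}(\mg)}\E\,\me(\widehat h)\gtrsim n^{-2/(2+\bar p)}.
\]
\item If $\mg$ is a composition class with $t_i\le\min(d_0,\dots,d_i)$ for all $i$ and $\mk$ large enough, then for every $\varrho>0$,
\[
\inf_{\widehat h}\sup_{\mathcal P_{\varrho,\gamma}(\mg)}\E\,\me(\widehat h)\gtrsim\phi_n\vee n^{-2\varrho/(2\varrho+\gamma)}.
\]
\end{enumerate}
\end{thm}

The conditions in the second item are those of the i.i.d.\ lower bound in \cite{SH}.
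Proposition \ref{prop:pbar} and Theorems \ref{thm:upper} and \ref{thm:lower} together give Table \ref{tab}.
For composition classes with $\varrho<1+\gamma/2$, the two bounds need not match, and we leave the exact exponent open.
The least favorable inputs are discrete, so faster rates may be possible under assumptions on a density of $P_X$.

\subsection{Lower bounds for the NPDNN and SPDNN estimators}
Fix $\epsilon\in(0,1/2)$. Suppose that $L_n\asymp\log n$, $n^\epsilon\le N_n\le n^{1/\epsilon}$ and $1\le B_n\le n^{1/\epsilon}$, and that
\begin{equation}\label{tuning}
n^\epsilon\le S_n\le n^{1-\epsilon},\qquad\frac{n\lambda_n}{(\log n)^2}\to\infty,\qquad\lambda_n\le n^{-\epsilon},\qquad
\tau_n\le\frac{n^{-\epsilon}}{(L_n+1)((N_n+1)B_n)^{L_n+1}} .
\end{equation}
For small $\epsilon$ and large $n$, this covers the tunings of \cite{KW} for any effective sample size $n^c$ with $0<c\le1$.

\begin{thm}\label{thm:fail}
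Let $\ell$ be a reference loss, let $\mk_0$ be large enough, and let $\widehat h$ be either estimator in (\ref{estimators}), tuned as above.
\begin{enumerate}
\item There is a stationary ergodic process with i.i.d.\ uniform inputs and target $h^*=0$, which satisfies \textbf{(A2)} and
$\phi_\mc(k)\le C\exp\{-c(\log k)^{3/2}\}$ for some $c>0$, such that $\E\,\me(\widehat h)\gtrsim(\log n)^{-8}$ for all large $n$.
\item For every $\varrho>0$ and all large $n$, $\sup_{\mathcal P_{\varrho,\gamma}(\{0\})}\E\,\me(\widehat h)\gtrsim1$.
\end{enumerate}
\end{thm}

There is no conflict with the inequalities of \cite{HFSS,HS}, which apply from a sample size that grows with the semi-norm of the test function.
A network with $n^{o(1)}$ parameters can have a semi-norm larger than every power of $n$, so these inequalities cannot be used uniformly over the classes in (\ref{estimators}).

\section{Applications and examples}\label{sec:ex}
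\subsection{Lipschitz targets on the unit interval}
For $s=d=\gamma=1$, we have $\bar p=\max\{1,4/(3\varrho),2/\varrho-1\}$; see Subsection \ref{sub:pbar}. Up to logarithms, the minimax rate is therefore
\[
n^{-2/3}\quad(\varrho\ge4/3),\qquad n^{-3\varrho/(3\varrho+2)}\quad(2/3\le\varrho\le4/3),\qquad n^{-2\varrho/(\varrho+2)}\quad(\varrho\le2/3).
\]

\subsection{Bernoulli shifts}\label{sub:shift}
Let $Z_t$ be a fixed function of i.i.d.\ innovations $\xi_t,\xi_{t-1},\dots$
Suppose that changing $\xi_{t-k},\xi_{t-k-1},\dots$ moves $Z_t$ by at most $c_0k^{-\varrho}$.
Replacing these innovations by independent copies shows that \textbf{(A3)} holds with $\gamma=1$.
The innovations may be discrete, and the process need not be strongly mixing.

\subsection{Geometric and time-reversed $\mc$-mixing}
If $\phi_\mc$ decays faster than every polynomial, we may take $\varrho$ so large that $\bar p=p$. The rate of $\widehat h_n$ is then $\phi_n(\log n)^4$.
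This applies to geometric $\mc$-mixing and to the process of Theorem \ref{thm:fail}.
Since $\widehat h_n$ does not depend on the order of the observations, Theorem \ref{thm:upper} also holds for the time-reversed coefficients used for dynamical systems in \cite{MD,HS}.

\section{Nonparametric autoregression with a persistent covariate}\label{sec:arx}
Consider the model
\[
Y_t=f(Y_{t-1},\dots,Y_{t-m};U_{t-1},\dots,U_{t-m'})+\varepsilon_t,\qquad U_t=\sum_{i\ge0}a_i\xi_{t-i},\qquad\sum_{i\ge k}|a_i|\lesssim k^{-\varrho}.
\]
The sequences $(\varepsilon_t)$ and $(\xi_t)$ are i.i.d., bounded and independent of each other, and $\E\varepsilon_0=0$. They need not have densities.
Assume that $f$ is Lipschitz, and that its Lipschitz constants in the first $m$ variables sum to $\alpha<1$.
By contraction, there is a bounded stationary solution, which is a Bernoulli shift.

If two trajectories share their innovations from time $1$ on, then
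\[
|Y_t-Y'_t|\le\alpha\max_{1\le j\le m}|Y_{t-j}-Y'_{t-j}|+Ct^{-\varrho},
\]
and induction gives $|Y_t-Y_t'|\lesssim t^{-\varrho}$.
Let $X_t$ be the vector of regressors, rescaled to $[0,1]^{m+m'}$. By Subsection \ref{sub:shift}, \textbf{(A3)} holds with $\gamma=1$.
For the Huber loss with parameter at least $F+\|Y_0\|_\infty$, the target is the rescaled $f$, and \textbf{(A2)} holds with $\mk_0=2$.
If this target lies in $\mg$ and $\varrho\ge3/2$, we obtain
\[
\E\|\widehat h_n-f\|_2^2\lesssim\big(\phi_n\vee n^{-2\varrho/(2\varrho+1)}\big)(\log n)^4.
\]

\section{Proofs of the main results}\label{sec:proofs}
\subsection{Proof of Proposition \ref{prop:pbar}}\label{sub:pbar}
Fix $(u_1,u_2)$ with $e\le1$. The choice $u_3^0=\min\{D(u_1\wedge u_2),2-2e\}$ is feasible, and it gives
\begin{equation}\label{reduced}
\Phi=(\gamma u_2+u_3^0)/\varrho+D(u_1-u_2)_+ .
\end{equation}
The slope of $\Phi$ in $u_3$ is $1/\varrho$ below $u_3^0$, and at most $1/\varrho-1$ above. So this choice is optimal when $\varrho\ge1$.

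Set $u_0=2/(2s+D)$. The region $e\le1$ is a quadrilateral with corners $(0,0)$, $(1/s,0)$, $(1/s,1/s)$ and $(0,1)$.
Joining $(u_0,u_0)$ to the corners cuts it into four triangles, and (\ref{reduced}) is affine on each of them.
Its values at the four corners and at $(u_0,u_0)$ are
\[
0,\qquad p,\qquad\frac{\gamma}{\varrho s},\qquad\frac\gamma\varrho,\qquad\frac{2(D+\gamma)}{\varrho(2s+D)} .
\]
This proves (\ref{three}). It also proves equality for $\varrho\ge1$, because then $\gamma/(\varrho s)\le1/s\le p$.

Next, $p'=p\vee(\gamma/\varrho)$ satisfies $\varrho(2s+D)p'\ge D(2\varrho+\gamma)$, with equality when $p=\gamma/\varrho$.
If $\varrho\ge1+\gamma/2$, the right side is at least $2(D+\gamma)$, so the third term in (\ref{three}) is at most $p'$.
If $\varrho<1+\gamma/2$ and $D=1$, the right side is smaller than $2(D+\gamma)$. This gives the last two claims.
\qed

\medskip
\noindent\textbf{The case $s=D=\gamma=1$.}
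If $u_1<u_2$, raising $u_1$ to $u_2$ keeps $e$ unchanged and does not decrease $\Phi$. So we may assume that $u_2\le u_1=e$, and then $u_2+u_3\le2$.
At $1/\varrho=3/2$,
\[
\Phi\le\tfrac32(u_2+u_3)+u_1-\tfrac12(u_2+u_3)-(u_3+2u_1-2)\le2.
\]
Hence $\bar p\le2/\varrho-1$ for $1/\varrho\ge3/2$, and $u=(1,1,1)$ gives equality.
For $1\le1/\varrho\le3/2$, the convexity of $\bar p$ in $1/\varrho$ and (\ref{three}) give $\bar p=4/(3\varrho)$.

\subsection{Proof of Theorem \ref{thm:bern}}
We use two lemmas. The first is the multiplicative form of (\ref{pbar}).

\begin{lem}\label{lem:lp}
Let $\delta\in(0,1)$, $a\in[\delta,1]$ and $r,w\in(0,1]$. Set
\begin{equation}\label{bH}
b=a\wedge(ra^{1-1/s}),\qquad H=(wa^{-p})\wedge(1\vee r^s/a)^p .
\end{equation}
If $wb\ge\delta^2$, then
\[
(wr^\gamma)^{-1/\varrho}\,H\,\big(1\wedge wb^2/\delta^2\big)\le\delta^{-\bar p}.
\]
Equality holds for some such triple $(a,r,w)$ with $b\ge\delta$.
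\end{lem}

\begin{proof}
Write $a=\delta^{su_1}$, $r=\delta^{u_2}$ and $w=\delta^{u_3}$. Then $b=\delta^{e(u)}$, the left side is $\delta^{-\Phi(u)}$, and the constraints are $su_1\le1$ and $u_3+e\le2$.
In view of (\ref{pbar}), it remains to treat the case $e=1+\theta$ with $\theta>0$.
In that case $u_2-u_1\ge\theta$. Replace $(u_2,u_3)$ by $(u_2-\theta,u_3+\theta)$.
The new point has $e=1$ and the same value of $u_3+e$, so it is feasible in (\ref{pbar}).
The first term of $\Phi$ does not decrease, the maximum increases by at most $\theta$, and $(u_3+2e-2)_+$ decreases by $\theta$. So $\Phi$ does not decrease.
\end{proof}

The second lemma is a lagged form of Freedman's argument \cite{Fr}.

\begin{lem}\label{lem:mart}
Let $V_t$ be $\mathcal F_t$-measurable, with $|\lambda V_t|\le1$ for a constant $\lambda>0$. For $k\ge1$ and $x>0$, with probability at least $1-2e^{-x}$,
\[
\Big|\frac1n\sum_{t=1}^n(V_t-\E_{t-k}V_t)\Big|\le\frac\lambda n\sum_{t=1}^n\E_{t-k}V_t^2+\frac{kx}{\lambda n}.
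\]
\end{lem}

\begin{proof}
Set $U_t=\lambda(V_t-\E_{t-k}V_t)-\lambda^2\E_{t-k}V_t^2$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\E_{t-k}e^{U_t}\le1$.
So the exponential of the sum of the $U_t$ over any residue class modulo $k$ has mean at most $1$.
By convexity, $\E\exp(k^{-1}\sum_tU_t)\le1$. Apply Markov's inequality, and repeat with $-V_t$.
\end{proof}

We now prove the theorem. Write $\delta=\delta_n$, so that $\delta^{-\bar p}\le n\delta^2$. Summing (R1) gives
\begin{equation}\label{ga}
\|g_a\|_\infty\le2A,\qquad\Lip(g_a)\le2Aa^{-1/s}.
\end{equation}

\noindent\textbf{Step 1: Decomposition by lag and by distance.}
Let $\mathbb K$ be the set of powers of $2$ in $[1,2n)$, and set $\mu_jg=n^{-1}\sum_{t\le n}\E_{t-j}g(Z_t)$.
Then $\mu_0=P_n$, and $\mu_k=P$ for the largest $k\in\mathbb K$.

Let $\Delta(z,z')=1\wedge|z-z'|$. A function with values in $[0,1]$ that is $1$-Lipschitz for the metric $\Delta^\gamma$ has $\mc$-norm at most $2$.
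These functions have a countable subset that is dense for pointwise convergence, so the bound in \textbf{(A3)} holds for all of them outside one null set.
We apply Kantorovich--Rubinstein duality and the measurable selection of optimal couplings \cite[Theorem 5.10 and Corollary 5.22]{Vil}.
For each $k\in\mathbb K$, this gives an $\mathcal F_{t-\lfloor k/2\rfloor}$-measurable probability measure $\pi_{t,k}(dz,dz')$ with the following properties.
Its first marginal is the law of $Z_t$ given $\mathcal F_{t-\lfloor k/2\rfloor}$, its second marginal is $P$, and almost surely
\begin{equation}\label{coupling}
\int\Delta^\gamma\,d\pi_{t,k}\lesssim k^{-\varrho}.
\end{equation}
For $k=1$, (\ref{coupling}) is trivial.

Let $r$ range over the powers of $2$ in $[\delta^{2+1/s},1]$, and let $\pi_{t,k,r}$ be the restriction of $\pi_{t,k}$ to $\{r/2<\Delta\le r\}$.
By (\ref{coupling}), its mass is at most $C_1w$, where
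\begin{equation}\label{w}
w=1\wedge(k^{-\varrho}r^{-\gamma}),\qquad\text{so that}\qquad k\le(wr^\gamma)^{-1/\varrho}.
\end{equation}
For bounded $f$, set $V_t(f)=\int(f(z)-f(z'))\,d\pi_{t,k,r}$ and
\[
T_{k,r}f=\frac1n\sum_{t=1}^n\big(V_t(f)-\E_{t-k}V_t(f)\big),\qquad
W_{k,r}(f)^2=\frac1n\sum_{t=1}^n\E_{t-k}\int(f(z)-f(z'))^2\,d\pi_{t,k,r}.
\]
The map $T_{k,r}$ is linear, and $W_{k,r}$ satisfies the triangle inequality.

We have $\int(g(z)-g(z'))\,d\pi_{t,k}=\E_{t-\lfloor k/2\rfloor}g(Z_t)-Pg$.
By (\ref{ga}), the pairs with $\Delta\le\delta^{2+1/s}$ contribute at most $2A\delta^2$ to this integral. Therefore, for $g\in\mathcal L$,
\begin{equation}\label{decomp}
|\mu_{\lfloor k/2\rfloor}g-\mu_kg|\le\sum_r|T_{k,r}g|+4A\delta^2,\qquad
\sum_rW_{k,r}(g)^2\le2\mu_kg^2+2Pg^2.
\end{equation}

\noindent\textbf{Step 2: A bound at one scale.}
Fix $k$, $r$ and $a\le1$, and let $b$ and $H$ be given by (\ref{bH}).
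Let $\mathcal A$ be either $\{g_a:g\in\mathcal L\}$ or $\{g_a-g_{2a}:g\in\mathcal L\}$.
Let $\theta>0$ be a constant such that $\theta|f(z)-f(z')|\le1$ whenever $f\in\mathcal A$ and $\Delta(z,z')\le r$.
We claim that, with probability at least $1-n^{-2}$,
\begin{equation}\label{onescale}
|T_{k,r}f|\le\theta\,W_{k,r}(f)^2+\frac{CkH\log n}{\theta n}\qquad\text{for all }f\in\mathcal A.
\end{equation}
It is enough to prove this with $H$ replaced by each of the two terms of the minimum in (\ref{bH}).

For the first term, (R2) with $Q=\mx$ gives $\log|\mathcal A|\lesssim a^{-p}\log n$.
By the Cauchy--Schwarz inequality,
\[
V_t(f)^2\le C_1w\int(f(z)-f(z'))^2\,d\pi_{t,k,r}.
\]
Apply Lemma \ref{lem:mart} with $\lambda=\theta/(C_1w)$ and $x=Ca^{-p}\log n$, and take a union bound over $\mathcal A$.

For the second term, partition $\mx$ into dyadic cubes $Q$ of side $r$, and discard those with $P_X(Q)=0$.
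Let $V_{t,Q}$ and $W_Q^2$ be defined like $V_t$ and $W_{k,r}^2$, with the integral restricted to $z'\in Q\times\my$.
The second marginal of $\pi_{t,k}$ is $P$, so this restriction has mass at most $P_X(Q)$, whatever the past.

The variable $V_{t,Q}(f)$ depends only on the values of $f$ above $Q$ and its neighboring cubes.
By (R2), the logarithm of the number of such restrictions is at most $C(1\vee r^s/a)^p\log n$. The number of cubes is at most $n^C$.
Apply Lemma \ref{lem:mart} to each cube and each restriction, with $\lambda=\theta/P_X(Q)$ and $x=C(1\vee r^s/a)^p\log n$.
After the Cauchy--Schwarz inequality and a union bound, we have for all $Q$ and all $f\in\mathcal A$,
\[
\Big|\frac1n\sum_{t=1}^n\big(V_{t,Q}(f)-\E_{t-k}V_{t,Q}(f)\big)\Big|\le\theta\,W_Q(f)^2+P_X(Q)\frac{kx}{\theta n}.
\]
Summing over $Q$ completes the proof of (\ref{onescale}).

\medskip
\noindent\textbf{Step 3: Chaining.}
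Fix $k$ and $r$. Let $a_*$ be the smallest $a\in\{\delta,2\delta,4\delta,\dots,1\}$ for which $wb^2>\delta^2$, and let $a_*=2$ if there is none. Write
\[
g=g_{a_*}+\sum_{a<a_*}(g_a-g_{2a}).
\]
Let $a<a_*$ and $f=g_a-g_{2a}$. By (R1), $|f(z)-f(z')|\le2Ab$ when $\Delta(z,z')\le r$. Hence
\begin{equation}\label{links}
|T_{k,r}f|\lesssim wb,\qquad W_{k,r}(f)^2\lesssim wb^2\le\delta^2.
\end{equation}
If $wb<\delta^2$, this already gives $|T_{k,r}f|\lesssim\delta^2$.
Otherwise, $\theta=\delta^2/(2Awb^2)$ is admissible in (\ref{onescale}). By (\ref{w}) and Lemma \ref{lem:lp}, we get
\[
|T_{k,r}f|\lesssim\delta^2+kH\,\frac{wb^2}{\delta^2}\,\frac{\log n}n\lesssim\delta^2+\frac{\delta^{-\bar p}\log n}{n}\lesssim\delta^2\log n.
\]

If $a_*=2$, then $g_{a_*}=0$. Otherwise, at $a=a_*$ we have $wb\ge wb^2>\delta^2$, so Lemma \ref{lem:lp} gives $kH\le n\delta^2$.
Moreover, $W_{k,r}(g_{a_*})\le W_{k,r}(g)+C\delta\log n$ by (\ref{links}).
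Apply (\ref{onescale}) to $g_{a_*}$ with $\theta=\epsilon/(8|\mathbb K|)$, which is admissible for large $n$ by (\ref{ga}).
Adding the $O(\log n)$ terms of the chain yields
\begin{equation}\label{Tkr}
|T_{k,r}g|\le\frac{\epsilon}{4|\mathbb K|}W_{k,r}(g)^2+C\delta^2(\log n)^2 .
\end{equation}

\noindent\textbf{Step 4: Removing the conditional variances.}
Set $M(g)=\max_{k\in\mathbb K}\mu_kg^2$, which is at least $Pg^2$.
Sum (\ref{Tkr}) over the $O((\log n)^2)$ pairs $(k,r)$ and use (\ref{decomp}).
Outside an event of probability $O(n^{-2}(\log n)^3)$, we obtain
\begin{equation}\label{self}
|\mu_jg-Pg|\le\epsilon M(g)+C\delta^2(\log n)^4\qquad\text{for all }j\in\{0\}\cup\mathbb K\text{ and }g\in\mathcal L.
\end{equation}
By (R1) and (\ref{ga}), the family $\{g^2:g\in\mathcal L\}$, with the approximations $g_a^2$, is $(s,p,A\vee8A^2)$-regular. So (\ref{self}) also holds for $g^2$.
Since $M(g^2)\le4A^2M(g)$, this gives
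\[
M(g)\le Pg^2+4A^2\epsilon M(g)+C\delta^2(\log n)^4.
\]
We may assume that $\epsilon\le1/(8A^2)$. Then $M(g)\le2Pg^2+C\delta^2(\log n)^4$.
Insert this in (\ref{self}) with $j=0$, and replace $\epsilon$ by $\epsilon/2$.
\qed

\subsection{Proof of Theorem \ref{thm:upper}}
\begin{lem}\label{lem:sieve}
Set $h_2=0$. For $h\in\mg$ and $a\in\{1,1/2,1/4,\dots\}$, the functions (\ref{sieve}) satisfy
\[
\|h_a-h\|_\infty\lesssim a,\qquad\Lip(h_a-h_{2a})\lesssim a^{1-1/s},\qquad\Lip(h_a)\lesssim1\vee a^{1-1/s}.
\]
On a cube $Q\subseteq\mx$ of side $r$, the functions $h_a$, $h\in\mg$, have at most $\exp\{C(1\vee r^s/a)^p\log(2/a)\}$ distinct restrictions.
\end{lem}

\begin{proof}
The weights in $\mathsf S_\eta$ form a partition of unity with bounded overlap, and their gradients are $O(1/\eta)$.
On the support of the weight at $v$, we have $|T_v-f|\lesssim\eta^\beta$. If $\beta>1$, we also have $|\nabla(T_v-f)|\lesssim\eta^{\beta-1}$ there.
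Hence $\|\mathsf S_\eta f-f\|_\infty\lesssim\eta^\beta$, and
\[
\Lip(\mathsf S_\eta f-f)\lesssim\eta^{\beta-1}\quad(\beta>1),\qquad\Lip(\mathsf S_\eta f)\lesssim\eta^{\beta-1}\quad(\beta\le1).
\]
In both cases, it follows that $\mathsf S_\eta f$ is $(\beta\wedge1)$-H\"older with a bounded constant.

Let $\kappa_i=\prod_{j>i}(\beta_j\wedge1)$ for $-1\le i\le q$. Replacing one layer at a time gives
$\|h_a-h\|_\infty\lesssim\sum_i\eta_i^{\beta_i\kappa_i}\lesssim a$.

Suppose first that some $\beta_i$ is at most $1$. Then $s=\kappa_{-1}\le1$.
The $i$-th spline layer has Lipschitz constant at most $Ca^{1/\kappa_i-1/\kappa_{i-1}}$.
The product telescopes to $\Lip(h_a)\lesssim a^{1-1/s}$, which gives both Lipschitz bounds.

Suppose next that all $\beta_i$ exceed $1$. Then $s=\min_i\beta_i$, and all layers have bounded Lipschitz constants.
Let $\psi$ and $\widetilde\psi$ be the compositions of the exact and of the spline layers of index less than $i$, so that $\|\widetilde\psi-\psi\|_\infty\lesssim a$. The chain rule gives
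\[
\Lip\big((\mathsf S_{\eta_i}f_i)\circ\widetilde\psi-f_i\circ\psi\big)\lesssim a^{1-1/\beta_i}+\Lip(\widetilde\psi-\psi)+a^{(\beta_i-1)\wedge1}.
\]
Both exponents are at least $1-1/s$. By induction, $\Lip(h_a-h)\lesssim a^{1-1/s}$, which again gives both bounds.

To count restrictions, fix the restriction to $Q$ of the composition of the spline layers of index less than $i$.
Its image has diameter at most $Cr^{\alpha_i}$, where $\alpha_i=\prod_{j<i}(\beta_j\wedge1)$.
On this image, layer $i$ is determined by its active coordinates and by $C(1\vee r^{\alpha_i}/\eta_i)^{t_i}$ coefficients. Each coefficient takes at most $C\eta_i^{-\beta_i}$ values.
In both of the cases above, $\alpha_i\beta_i^*\ge s$. Therefore
\[
(1\vee r^{\alpha_i}/\eta_i)^{t_i}=(1\vee r^{\alpha_i\beta_i^*}/a)^{t_i/\beta_i^*}\le(1\vee r^s/a)^p.
\]
Multiplying the counts over the layers ends the proof.
\end{proof}

We now prove the theorem. For $h\in\mg$, set $g_a(x,y)=\ell(h_a(x),y)-\ell(h^*_a(x),y)$. Condition (R2) follows from the lemma.
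Condition (R1) follows from the lemma, \textbf{(A1)} and the identity
\[
\ell(h_a,y)-\ell(h_{2a},y)=(h_a-h_{2a})\int_0^1\partial_1\ell\big(h_{2a}+\theta(h_a-h_{2a}),y\big)\,d\theta,
\]
applied to $h$ and to $h^*$. So Theorem \ref{thm:bern} applies to the functions $g_{\delta_n}$.

For large $n$, all elements of $\mathcal S_n$ are bounded by $F$.
Let $g(x,y)=\ell(\widehat h_n(x),y)-\ell(h^*_{\delta_n}(x),y)$, so that $P_ng\le0$.
By \textbf{(A1)} and \textbf{(A2)}, we have $\me(h^*_{\delta_n})\lesssim\delta_n^2$ and $Pg^2\le2\mk_\ell^2\mk_0\,\me(\widehat h_n)+C\delta_n^2$.
Take $\epsilon=1/(4\mk_\ell^2\mk_0)$ in Theorem \ref{thm:bern}. With probability at least $1-1/n$,
\[
\me(\widehat h_n)=Pg+\me(h^*_{\delta_n})\le\tfrac12\me(\widehat h_n)+C\delta_n^2(\log n)^4.
\]
On the complementary event, $\me(\widehat h_n)\le4\mk_0F^2$. Taking expectations gives the result.
\qed

\subsection{Proof of Theorem \ref{thm:lower}}
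Let $\chi(u)=u$ for the Huber loss, and $\chi(u)=\tanh(u/2)$ for the logistic loss.
Suppose that $Y=\pm1$ has mean $\chi(u_0)$, with $|u_0|\le1/4$. Then $u\mapsto\E\ell(u,Y)$ is convex and minimal at $u_0$, and it exceeds its minimum by an amount of order $(u-u_0)^2$ on $[-F,F]$.
Hence \textbf{(A2)} holds in all the constructions below.

We use Assouad's lemma in the following form \cite[Theorem 2.12]{Tsy}.
Consider laws indexed by $\omega\in\{0,1\}^M$, with Kullback--Leibler divergence at most $\alpha$ between neighbors.
Then any estimator of $\omega$ has worst-case expected Hamming error at least $Me^{-\alpha}/4$.

\medskip
\noindent\textbf{Step 1: A family of processes.}
Set $c_1=(c_0\wedge1)/4$. Let $b,r,v,w\in(0,1]$ with $vb\le w$, let $b'\asymp b$ with $b'\le c_1b$, and let $m$ divide $M$.
Suppose that we are given the following distinct points and functions:
\begin{itemize}
\item $m$ points of $\mx$, called hubs, and $M$ pairs of points $x_j^\pm$. Each hub is assigned $M/m$ of the pairs, and these lie within distance $r$ of it.
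\item Functions $h_\omega\in\mg$, $\omega\in\{0,1\}^M$, which vanish at the hubs and satisfy $h_\omega(x_j^\pm)=\pm\omega_jb'$.
\end{itemize}
In Steps 1 and 2, we show that the minimax risk is at least of order $vb^2$, provided that
\begin{equation}\label{budget}
nvb^2\lesssim(wr^\gamma)^{-1/\varrho}\,M\,(w\wedge m^{-1})\,(1\wedge w/v).
\end{equation}

Under a base law $P^0$, each point $x_j^\pm$ has mass $v/(4M)$, the hubs share the remaining mass equally, and the label is an independent fair sign.
Set $J=\lceil wm\rceil$, and draw a hidden state $\Theta$ as follows. With probability $1-(1\wedge v/w)$, the state is empty.
Otherwise, choose $J$ distinct hubs uniformly. For each of them, choose one of its pairs $j$ uniformly, and draw an independent sign $\varepsilon_j$ with mean $\omega_j\zeta$. The number $\zeta$ is fixed below.

The law $P_\Theta$ is obtained from $P^0$ by two moves for each chosen hub $o$ and pair $j$:
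\[
(o,\varepsilon_j)\longrightarrow(x_j^+,\varepsilon_j),\qquad(o,-\varepsilon_j)\longrightarrow(x_j^-,-\varepsilon_j).
\]
Each move carries mass $c_1w/J$. This is at most $1/(4m)$, so the mass is available.
The map $\Theta\mapsto P_\Theta$ does not depend on $\omega$.

Under $P=\E P_\Theta$, the labels at the hubs are still fair. Each $x_j^\pm$ receives an additional mass $c_1(v\wedge w)/M$, with mean label $\pm\omega_j\zeta$. Define $\zeta$ by
\[
\zeta\,\frac{c_1(v\wedge w)}{v/4+c_1(v\wedge w)}=\chi(b').
\]
Then $h_\omega$ is a target for $P$. Since $vb\le v\wedge w$, we have $\zeta\le vb/(2(v\wedge w))\le1/2$.

Cut time into blocks of length $K=\lfloor(wr^\gamma)^{-1/\varrho}\rfloor$, with a uniform random phase.
Draw an independent state for each block, and fill the block with i.i.d.\ draws from $P_\Theta$.
This is a randomly shifted sequence of i.i.d.\ blocks, so it is stationary and ergodic, with marginal $P$.

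We have $\phi_\mc(k)=0$ for $k\ge K$.
If $\|f\|_\mc\le1$, then $|P_\Theta f-P^0f|\le2c_1wr^\gamma$ for every state.
Both $P$ and the law of a future observation given the past are mixtures of the laws $P_\Theta$.
So $\phi_\mc(k)\le4c_1wr^\gamma\le c_0k^{-\varrho}$ for $k<K$, and the process belongs to $\mathcal P_{\varrho,\gamma}(\mg)$.

\medskip
\noindent\textbf{Step 2: The information bound.}
The sample is generated from at most $n/K+2$ states, by a mechanism that does not depend on $\omega$.
A given pair occurs in a state with probability $(1\wedge v/w)J/M$, and $J\le2w/(w\wedge m^{-1})$.
So the divergence between the laws of one state under neighboring values of $\omega$ is at most
\[
2\Big(1\wedge\frac vw\Big)\frac JM\,\zeta^2\ \lesssim\ 1\wedge\frac{vb^2}{M(w\wedge m^{-1})(1\wedge w/v)}\ \lesssim\ 1\wedge\frac Kn,
\]
where the last step is (\ref{budget}). The divergence between the laws of the sample is thus bounded.

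Given an estimator $\widehat h$, set $\widehat\omega_j=\mathbf 1\{\widehat h(x_j^+)>b'/2\}$.
Each wrong coordinate adds at least a constant times $vb^2/M$ to $\me(\widehat h)$. Assouad's lemma gives the lower bound of order $vb^2$.

\medskip
\noindent\textbf{Step 3: H\"older classes.}
Let $\delta=n^{-1/(2+\bar p)}$, and take a triple $(a,r,w)$ with $b\ge\delta$ that gives equality in Lemma \ref{lem:lp}.
Set $\eta=a^{1/s}$ and $v=\delta^2/b^2$. Then $v\le1$ and $vb\le w$.

Let $G$ and $G'$ be the smallest powers of $2$ that are at least $1/\eta$ and $1/(\eta\vee r)$, respectively.
Cut $\mx$ into $M=G^d$ small cubes with centers $o_j$, and group them into $m=(G')^d$ large cubes.
In each large cube, take one of the centers $o_j$ as the hub.
Let $\Psi$ be a smooth function supported in $(-1/2,1/2)^d$, with $\Psi(x)=x_1$ on $[-1/4,1/4]^d$. Set
\[
h_\omega(x)=c_2G^{-s}\sum_{j=1}^M\omega_j\Psi\big(G(x-o_j)\big),\qquad x_j^\pm=o_j\pm\frac{1\wedge(r/\eta)}{4G}\,(1,0,\dots,0).
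\]
For a small constant $c_2$, these functions lie in $\mc^s(\mx,\mk)$. They meet the requirements of Step 1, with $b'=c_2G^{-s}(1\wedge r/\eta)/4$.
Moreover, $M(w\wedge m^{-1})\asymp H$ and $w/v=wb^2/\delta^2$.
So the right side of (\ref{budget}) is of order $\delta^{-\bar p}=n\delta^2=nvb^2$. The lower bound $vb^2=\delta^2$ is the first item.

\medskip
\noindent\textbf{Step 4: Composition classes.}
For large $\mk$ and small $c_2$, the class $\mg$ contains $h_\omega(x)=c_2\omega(x_1-1/2)$ for $\omega\in\{0,1\}$.
Apply Steps 1 and 2 with $M=m=v=w=1$ and $r=b=n^{-\varrho/(2\varrho+\gamma)}$.
The hub is the center of $\mx$, and $x_1^\pm$ are its translates by $\pm r/2$ along the first axis.
Then (\ref{budget}) holds, and we obtain the bound $n^{-2\varrho/(2\varrho+\gamma)}$.

The bound $\phi_n$ already holds for i.i.d.\ data, by the construction in the proof of Theorem 3 in \cite{SH}, which we recall.
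Let $i$ attain the maximum that defines $p$, and let $M=G^{t_i}$ for an integer $G$.
The layers before $i$ pass on the first $t_i$ coordinates. Layer $i$ is a sum of $M$ disjoint nonnegative bumps, of width $1/G$ and heights $c_2\omega_jG^{-\beta_i}$.
Each later layer $l$ applies $x\mapsto x_1^{\beta_l\wedge1}$.

This gives $h_\omega\in\mg$ and points $o_j$ with $h_\omega(o_j)=\omega_jb'$, where $b'\asymp M^{-1/p}$ and $b'\le1/4$.
Let the input be uniform on these points, and let the label have conditional mean $\chi(h_\omega)$.
The divergence between neighbors is $O(nM^{-1-2/p})$, which is bounded for $M\asymp n^{p/(2+p)}$.
Assouad's lemma gives the bound $M^{-2/p}\asymp\phi_n$.
\qed

\subsection{Proof of Theorem \ref{thm:fail}}
\noindent\textbf{Step 1: The process.}
Let $\Lambda(x)=2\min(x,1-x)$, and let $\Lambda^{[\nu]}$ be its $\nu$-th iterate. For $j\ge1$, set
\[
\nu_j=\lceil j^{3/4}\rceil,\qquad\psi_j(x)=2\Lambda^{[\nu_j^2]}(x_1)-1,\qquad b_j=1/(2j^2).
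\]
The function $\psi_j$ has period $2^{1-\nu_j^2}$ in $x_1$, mean zero on each period, and mean square $1/3$.
Let $(\varepsilon_{j,t})_{t\in\Z}$, $j\ge1$, be independent stationary Markov chains on $\{-1,1\}$, where the $j$-th chain changes sign with probability $2^{-j}$ at each step.
Let the $X_t$ be i.i.d., uniform, and independent of the chains.
Given all these variables, let the labels $Y_t=\pm1$ be independent, with means $\sum_jb_j\varepsilon_{j,t}\psi_j(X_t)$.

This process is a factor of a product of mixing processes, so it is stationary and ergodic.
The label $Y_0$ is a fair sign independent of $X_0$. Hence $h^*=0$, and \textbf{(A2)} holds.

If $\|f\|_\mc\le1$, then $|\int f(x,y)\psi_j(x)\,dx|\le2^{\gamma(1-\nu_j^2)}$ for $y=\pm1$. Conditioning also on the past of the chains, we get
\begin{equation}\label{mix}
\phi_\mc(k)\le\sum_jb_j\,2^{\gamma(1-\nu_j^2)}(1-2^{1-j})^k.
\end{equation}
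Splitting the sum at $2^j=\sqrt k$ gives $\phi_\mc(k)\le C\exp\{-c(\log k)^{3/2}\}$.

\medskip
\noindent\textbf{Step 2: A small network that fits the noise.}
Let $j=\lceil\log_2n\rceil+2$ and $h^\circ=b_j\varepsilon_{j,1}\psi_j/4$. On $[0,1]$,
\[
\Lambda^{[\nu]}(x)=2^\nu\sigma(x)+2^{\nu+1}\sum_{i=1}^{2^\nu-1}(-1)^i\sigma(x-i2^{-\nu}).
\]
By repeating units, we can compute this with parameters in $[-1,1]$, using a layer of at most $2^{2\nu+1}$ units followed by a layer of one unit.
Compose $\nu_j$ such blocks with $\nu=\nu_j$.
This shows that $h^\circ$ is a network of depth $2\nu_j=o(\log n)$, with $n^{o(1)}$ units and nonzero parameters, all bounded by $1$.
For large $n$, it belongs to both classes in (\ref{estimators}), and $J_n(h^\circ)\le n^{-\epsilon/2}$.

For $y=\pm1$, both losses satisfy $\ell(u,y)\le\ell(0,y)-c_\ell\,yu+u^2/2$, with $c_\ell\in\{1/2,1\}$.
For $1\le t\le n$,
\[
\E[Y_t\varepsilon_{j,1}\psi_j(X_t)]=b_j(1-2^{1-j})^{t-1}/3\ge b_j/6.
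\]
So the gain $\Gamma=\widehat R_n(0)-\widehat R_n(h^\circ)$ satisfies $\E\Gamma\ge b_j^2/96$.

\medskip
\noindent\textbf{Step 3: The estimators are far from zero.}
By \cite[Proposition 1]{OK19}, the class $\mathcal H_\sigma(L_n,N_n,B_n,2F,S)$ has a $1/n$-net in sup-norm whose cardinality has logarithm at most $C(S+1)(\log n)^2$.
The inputs are i.i.d. By Bernstein's inequality and a union bound, with probability at least $1-1/n$, for all $S\ge0$ and all $h$ in this class,
\begin{equation}\label{L1}
P_n|h|\le2P|h|+C(S+1)(\log n)^2/n.
\end{equation}

For the NPDNN estimator, minimality and \textbf{(A1)} give $\Gamma\le\mk_\ell P_n|\widehat h|$.

For the SPDNN estimator, let $\widehat S$ be the number of parameters larger than $\tau_n$ in absolute value. Then
\[
\Gamma\le\mk_\ell P_n|\widehat h|-\lambda_n\widehat S+n^{-\epsilon/2}.
\]
Set the other parameters to zero, one layer at a time. This changes the network by at most $(L_n+1)((N_n+1)B_n)^{L_n+1}\tau_n\le n^{-\epsilon}$ in sup-norm.
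So (\ref{L1}) applies to $\widehat h$ with $S=\widehat S$, up to an error $3n^{-\epsilon}$. By (\ref{tuning}), the term $\lambda_n\widehat S$ absorbs the term in $\widehat S$ that comes from (\ref{L1}).

In both cases, on the event (\ref{L1}) and for large $n$,
\[
\Gamma\le2\mk_\ell P|\widehat h|+Cn^{-\epsilon/2}.
\]
Since $\Gamma$ is bounded, it follows that $\E P|\widehat h|\gtrsim b_j^2$. By \textbf{(A2)} and Jensen's inequality,
\[
\E\,\me(\widehat h)\gtrsim b_j^4\asymp(\log n)^{-8}.
\]
This proves the first item.

For the second item, keep only the chain $j=\lceil\log_2n\rceil+2$, and take $b_j=1/2$.
By (\ref{mix}), $k^\varrho\phi_\mc(k)\lesssim2^{j\varrho-\gamma\nu_j^2}$ for all $k$, and this is at most $c_0$ for large $n$.
Steps 2 and 3 now give $\E\,\me(\widehat h)\gtrsim1$.
\qed

\end{document}
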